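# Algorithmic Recommendations and Hidden Segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommendation algorithm that observes what sellers know about a buyer can neutralize price discrimination. We ask what it can achieve when that knowledge is hidden. Sellers have independent, regular private costs and private signals about the buyer's values. With $n$ possible value profiles, the best algorithm retains, in the worst case, a fraction $\Theta(1/\log^* n)$ of the optimum with observed signals, where $\log^*$ is the iterated logarithm. The rate is the same for every objective from total surplus to buyer surplus. The guarantee holds for any number of sellers, and the worst case arises with one. In particular, hidden data can destroy almost all gains from trade, even if the designer knows how the data are generated.

## 1 Introduction

A shopping assistant may know its user very well without knowing what sellers know about that user. Sellers keep their own records, buy data from third parties, and run their own predictions. The assistant sees the resulting price, but it cannot tell whether a high price reflects a high cost or an optimistic prediction. This paper measures how much this ambiguity can cost.

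We work in the model of Ichihashi and Smolin (2026). Sellers with private costs post prices, and an algorithm, fixed in advance, recommends a product based on values and prices. Those authors show that market segmentation is neutral: whatever sellers learn about values, a suitably adjusted algorithm attains the same allocation and division of surplus. Their algorithm conditions on the sellers' signals. We remove this ability and keep the rest of the model, including independent and regular costs. The designer still knows all distributions, and the algorithm still observes the values themselves.

The signals reveal nothing about values or costs that the algorithm lacks. They matter because they determine how a seller weighs a higher price against a lower chance of being recommended. We first show that this is enough to break neutrality. With one seller and finitely many positive values, every informative signal with finitely many realizations and full support strictly lowers the optimum.

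Our main result determines how large the loss can be. With any number of sellers and $n$ value profiles, some algorithm attains a fraction of order $1/\log^* n$ of the optimum with observed signals. Here $\log^* n$ is the number of times one must take the binary logarithm of $n$ to reach a number no greater than one. Conversely, there are single-seller markets in which no algorithm does better, up to a constant factor. Both statements remain true if $n$ is replaced by the ratio of the highest to the lowest cost density.

Thus no fixed fraction of the surplus is safe. In the markets we construct, an algorithm that observes the signal gives the buyer nearly all of the efficient surplus. Once the signal is hidden, nearly all of that surplus disappears under every algorithm and in every equilibrium. Asking the seller to report her signal does not prevent this, whereas telling her the buyer's value can benefit both sides. At the same time, the worst-case loss grows extremely slowly with the complexity of the market. The result identifies this rate of growth; the constants in the two bounds are far apart.

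*Related literature.* The closest paper is Ichihashi and Smolin (2026), which supplies the model and the benchmark. It belongs to a literature on information in monopoly that includes Bergemann, Brooks, and Morris (2015) and Roesler and Szentes (2017). Xu (2027) studies a seller who delegates pricing to an agent with a hidden signal about the buyer, and shows that a better signal can erase the gains from personalization. That model has no private cost, and the principal does not observe the value. In Fu, Liaw, Lu, and Tang (2018), a principal can gain from concealing a signal that is correlated with the agent's payoff type. Our algorithm's information is independent of costs, and concealing it is the source of the loss.

Our negative result contrasts with constant guarantees in nearby models. In bilateral trade with independent private values, a constant fraction of the efficient surplus is attainable (Deng, Mao, Sivan, and Wang, 2022; Fei, 2022), and the sharp fraction is one half (Liu, Qin, Ren, and Wang, 2026). Pay-as-bid auctions with suitable public reserves approximate optimal revenue under regularity (Hartline, Hoy, and Taggart, 2014). A recommendation algorithm is a pay-as-bid mechanism whose acceptance rule depends on a state about which bidders hold private beliefs. We show that such mechanisms admit no constant guarantee.

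The positive result borrows three tools. Its random premiums use the device behind priority sampling (Duffield, Lund, and Thorup, 2007). The passage from buyer surplus to other objectives uses the quantile argument of Deng et al. (2022) and Fei (2022), in the form given by Hartline and Wang (2025). The passage from one seller to many is a threshold prophet inequality (Samuel-Cahn, 1984; Kleinberg and Weinberg, 2012).

## 2 Model

A buyer with unit demand faces sellers $j=1,\dots,J$. The value profile $\mathbf v\in[0,1]^J$ has distribution $G$, which is not concentrated at zero. Seller $j$ has a cost $c_j\in[0,1]$, with distribution $F_j$ and a density $f_j$ that is positive on $(0,1)$. She also receives a signal $s_j$. Values and signals may have any joint distribution. Costs are independent of one another and of values and signals. We call these distributions a *market*. Signal spaces are standard Borel, and all strategies are measurable.

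An *algorithm* maps each profile of values and prices to a lottery over recommendations of one product or none. It cannot condition on costs or signals.

**Timing.** The designer knows the market and publicly commits to an algorithm. Each seller observes $(c_j,s_j)$, and sellers post prices simultaneously. The algorithm then makes its recommendation. The buyer, who does not observe values, sees the recommended product and its price and chooses whether to buy it. No other product can be bought. A sale gives $v_j-p_j$ to the buyer and $p_j-c_j$ to the seller. We study perfect Bayesian equilibria.

**Objective.** Let $\mathrm{BS}$, $\mathrm{SS}$, and $\mathrm{TS}$ denote expected buyer, seller, and total surplus. For a weight $\alpha\in[0,1]$, the designer maximizes
$$W_\alpha=\alpha\,\mathrm{BS}+(1-\alpha)\,\mathrm{TS}=\mathrm{BS}+(1-\alpha)\,\mathrm{SS}.$$
Let $\gamma_{\alpha,j}(c)=c+\alpha F_j(c)/f_j(c)$ be the weighted virtual cost. We maintain the regularity condition of Ichihashi and Smolin.

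**Assumption 1.** Each $\gamma_{1,j}$ is continuous and strictly increasing on $[0,1]$.

Let $q_j$ denote the probability of trade with seller $j$. A seller with cost $1$ earns nothing, so the envelope formula, applied signal by signal, gives
$$W_\alpha=\mathbb E\Big[\sum_j q_j\,\big(v_j-\gamma_{\alpha,j}(c_j)\big)\Big]\tag{1}$$
in every equilibrium. This is at most
$$W^O_\alpha=\mathbb E\Big[\max_j\big(v_j-\gamma_{\alpha,j}(c_j)\big)_+\Big].$$
Ichihashi and Smolin (2026, Theorem 1 and Proposition 7) show that $W^O_\alpha$ is attained when there are no signals, and under any signals that the algorithm *observes*. Note that $W^O_0$ is the efficient surplus and $W^O_\alpha\ge W^O_1>0$.

Our object of study is $W^H_\alpha$, the supremum of $W_\alpha$ over algorithms and equilibria when signals are *hidden*.

## 3 Analysis

### 3.1 Noisy Signals

If each signal is a function of the values, the algorithm can reconstruct it and nothing is lost. Noise changes this conclusion.

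**Proposition 1 (Failure of Neutrality).** *Suppose there is one seller, there are finitely many values, all positive, and finitely many signals, and each signal has positive probability under each value. For every $\alpha\in[0,1]$, $W^H_\alpha=W^O_\alpha$ if and only if the signal is independent of the value.*

*Proof.* See Appendix A.1. □

The optimal allocation requires two sellers with the same cost to serve the same values, whatever their signals. With full support, they must then charge the same price. But sellers with different beliefs need different prices to reveal their costs.

### 3.2 General Case

We use two measures of the complexity of a market. Let $n$ be the number of value profiles in the support of $G$, and let
$$\Lambda=\max_j\frac{\sup f_j}{\inf f_j}.$$
Either may be infinite.

**Theorem 1 (Hidden Segmentation).**

*(i) Take any market, with any number of sellers, in which $K=\min\{n,\Lambda\}$ is finite. For every $\alpha\in[0,1]$, there are an algorithm and an equilibrium with*
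$$W_\alpha\ \ge\ \frac{W^O_\alpha}{2^{19}\,(4+\log^*K)}.$$
*The algorithm is deterministic and never recommends a product whose price exceeds its value.*

*(ii) For every integer $m\ge1$, there is a single-seller market with $\log^* n\le10m$ and $\log^*\Lambda\le10m$ in which $W^O_1\ge(1-1/m)W^O_0$, yet every algorithm and equilibrium satisfy*
$$\mathrm{TS}\ \le\ \frac2m\,W^O_1.$$
*This market has finitely many signals and a continuous, positive, nonincreasing cost density.*

*Proof.* See Appendices A.3 and A.4. □

Because $W_\alpha\le\mathrm{TS}$ and $W^O_1\le W^O_\alpha$, the two parts match. Taking $m=\lfloor(\log^*K-1)/10\rfloor$ in part (ii) shows that, uniformly in $\alpha\in[0,1]$,
$$\inf_{\text{markets with }n\le K}\ \frac{W^H_\alpha}{W^O_\alpha}=\Theta\Big(\frac1{\log^*K}\Big)\qquad\text{as }K\to\infty.$$
The same holds for the infimum over markets with $\Lambda\le K$.

The algorithm in part (i) inspects the sellers in a fixed order. It recommends the first one whose price is at most a cap that depends on the values. The substance of both parts therefore lies in the case of one seller.

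## 4 Single Seller

### 4.1 Random Premiums

We drop seller subscripts. We write $\theta\in[-1,1]$ for the value, which in the application to several sellers will be net of an opportunity cost. The optimum with observed signals, conditional on $\theta$, is
$$S_\alpha(\theta)=\mathbb E\big[(\theta-\gamma_\alpha(c))_+\big].$$
In particular, $S_1(\theta)=\max_{y\in[0,1]}(\theta-y)F(y)$.

A *cap* is a nondecreasing, right-continuous function $\bar p$ with $-\infty\le\bar p(\theta)\le\theta$. The product is recommended if and only if $p\le\bar p(\theta)$. Let the seller's belief be a measure $\mu$ with total mass at most one. Type $c$ posts the lowest maximizer in $[c,1]$ of
$$(p-c)\,\mu\{\theta:\bar p(\theta)\ge p\},$$
which exists by upper semicontinuity. Write $W_\alpha(\bar p,\mu)$ for the resulting objective, integrated over $F$ and $\mu$.

**Lemma 1 (Random Premiums).** *Let $\Theta\subseteq[-1,1]$ be nonempty and closed, let $\min\{|\Theta|,\sup f/\inf f\}\le K<\infty$, and let $\delta>0$. There is a random cap $\bar p$ such that, for every belief $\mu$ on $\Theta$ and every $\alpha\in[0,1]$,*
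$$\int S_\alpha\,d\mu\ \le\ 2\delta+2^{17}(4+\log^*K)\,\mathbb E\big[W_\alpha(\bar p,\mu)\big].$$

*Proof.* See Appendix A.2. □

The seller observes the realized cap before setting her price. Because the distribution of the cap does not depend on $\mu$, it serves all signal realizations at once.

To see the idea, arrange values on a ladder along which $S_1$ at least doubles at each rung. Group the rungs into blocks within which one base price is nearly optimal for the buyer. A seller meant for one block may be tempted by the prices of higher blocks. The algorithm retains her by adding a heavy-tailed random premium at each rung. She then picks a rung roughly in proportion to its contribution to surplus, so on average a fixed share of the surplus lies above her choice.

With $w$ rungs in use, these premiums give the seller a share of about $1/w$ of the surplus. On the other side, a rung that lies $d$ steps above the bottom of its block tempts cheaper sellers, through its base price, with a share of about $2^{-d}$. The rungs from $d$ to $2^d$ can therefore be used together. Covering all rungs takes about $\log^*K$ such groups, and the algorithm selects one of them.

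For particular cost distributions, much better constants are available.

**Example 1 (Uniform).** Let the cost be uniform on $[0,1]$, and use the cap $\bar p(v)=v/(1+\alpha)$. This algorithm would be optimal if the seller knew the value. It attains at least $W^O_\alpha/2$ for every value distribution and every hidden signal. The inequality behind this fact corresponds to the quadratic-cost case of the social-surplus bound in Bergemann, Heumann, and Morris (2023, Section 4.2). Appendix A.5 gives a direct derivation. ◊

### 4.2 The Collapse of Trade

Part (ii) of Theorem 1 shows that the conflict between groups cannot be avoided. In its market, the seller's typical signal leaves $m$ bands of values possible. Each band is matched with a tier of costs just below it, and each such pair contributes one unit of efficient surplus. We show that an algorithm can realize essentially one unit.

Suppose an expensive tier trades. Every cheaper tier can then earn a small rent by copying its price, and must be paid at least that rent to charge a low price instead.

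The seller's signal locates the value within a subinterval of each band, and the algorithm does not know how short the subinterval is. A price low enough to serve much of an interval earns almost nothing from the values near its top. Thus the rent must be paid on the lower values. A seller whose finer signal points to those lower values can collect this payment, while a seller whose finer signal points to the top must be paid afresh. Rents therefore accumulate across levels of precision. With enough levels, they exceed the entire gains from trade.

The algorithm could instead pay the rent by occasionally recommending the product to buyers in a lower band. To rule this out, the market pairs each lower band with many alternative upper bands. A payment made through the lower band is then collected mostly by sellers for whom it was not intended.

Each band needs a number of precision levels that exceeds the inverse of the rent available from the bands above it. This makes $n$ a tower of exponentials with height proportional to $m$.

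## 5 Economic Implications

The loss in Theorem 1 comes from the seller's information being both imperfect and private. It disappears if the value is disclosed to her before she sets her price, because the cap $\gamma_\alpha^{-1}(v)$ then attains $W^O_\alpha$. Disclosure can raise both parties' payoffs by an arbitrarily large factor.

**Corollary 1 (Disclosure).** *In the market of Theorem 1(ii), suppose the seller is told the value before pricing. Some algorithm then gives the buyer and the seller each at least $m/4$ times the total surplus of any algorithm and equilibrium without disclosure.*

*Proof.* See Appendix A.6. □

Communication in the opposite direction is no substitute. The proof of Theorem 1(ii) uses only that each choice of the seller determines one price and a purchase probability for each value. It applies unchanged if she can attach a message to her price, such as a report of her cost and signal.

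Finally, the algorithm of Ichihashi and Smolin rewards low prices by sometimes recommending products that are worth less than their price. Part (ii) allows such recommendations, as well as lotteries. Part (i) uses neither, so its guarantee survives if the buyer can inspect and return the product. These instruments do not improve the worst-case rate.

## 6 Conclusion

Segmentation neutrality depends on the algorithm knowing what sellers know. Without that knowledge, the worst-case fraction of the optimum that survives is of order $1/\log^* n$, for every objective between total surplus and buyer surplus.

Two questions remain. We have not characterized the optimal algorithm for a given hidden signal, which is a problem of multidimensional screening. Nor have we found sharp constants for familiar cost distributions, where Example 1 suggests that losses are far smaller than the constant in Theorem 1 allows.

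## Appendix A: Proofs

Notation introduced within a proof is local to it.

### A.1 Proof of Proposition 1

If the signal is independent of the value, the optimal algorithm and equilibrium for the market without signals attain $W^O_\alpha$.

Conversely, take a sequence of algorithms and equilibria, indexed by $i$, along which $W_\alpha\to W^O_\alpha$. Let $r_i(v,p)$ be the purchase probability. Order the values as $v_1<\dots<v_n$. Put $Y=\gamma_\alpha^{-1}(v)$, $Y_k=\gamma_\alpha^{-1}(v_k)$, and $Y_0=0$.

By (1), along a subsequence, the trade probability at $(v,c,s)$ converges to $\mathbf 1\{c\le Y\}$ for all $v$ and $s$ and almost every $c$. By the envelope formula, the profit of type $(c,s)$ converges to $\mathbb E[(Y-c)_+\mid s]$.

Fix $k$ and a cost $c\in(Y_{k-1},Y_k)$ at which the trade probabilities converge. The limiting profit is
$$(m_k(s)-c)\Pr(v\ge v_k\mid s),\qquad m_k(s)=\mathbb E[Y\mid v\ge v_k,\,s].$$
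The limiting trade probabilities are zero or one. Hence type $(c,s)$ has optimal prices $p_i$ with $r_i(v,p_i)\to\mathbf 1\{v\ge v_k\}$ for every $v$, and it follows that $p_i\to m_k(s)$.

Type $(c,s')$ can also post $p_i$, so $m_k(s')\ge m_k(s)$. By symmetry, $m_k$ does not depend on $s$. For $k<n$, let $h_k(s)=\Pr(v=v_k\mid v\ge v_k,s)$. Then
$$m_k=h_k(s)Y_k+(1-h_k(s))\,m_{k+1},\qquad m_{k+1}>Y_k.$$
Thus the hazard rates $h_k(s)$, and hence the posterior, do not depend on $s$. □

### A.2 Proof of Lemma 1

**Step 1 (Rungs and blocks).** Let $t_1$ be the smallest $\theta\in\Theta$ with $S_1(\theta)\ge\delta$. Let $t_{k+1}$ be the smallest $\theta\in\Theta$ with $S_1(\theta)\ge2S_1(t_k)$. This gives finitely many *rungs*, possibly none. With $\sigma_k=S_1(t_k)$,
$$S_1(\theta)\le\delta+2\sum_k\sigma_k\mathbf 1\{\theta\ge t_k\}\qquad\text{for all }\theta\in\Theta.\tag{2}$$
Put $y_k=\gamma_1^{-1}(t_k)$ and $x_k=F(y_k)$. Both increase in $k$, and $\sigma_k=(t_k-y_k)x_k$.

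Divide the rungs into consecutive *blocks*. A new block begins at the first rung whose $x_k$ is at least twice that of the first rung of the current block. Let $k_i$ be the first rung of block $i$. Write $Y_i=y_{k_i}$ and $X_i=x_{k_i}$, with $Y_0=X_0=0$. A rung $k$ in block $i$ has *depth* $k-k_i$.

For a rung $k$ in block $i$ and any $l<k$,
$$t_k-Y_i\ge\frac{\sigma_k}{2X_i},\qquad t_k-t_l\ge\frac{\sigma_k}{4X_i}.\tag{3}$$
The first inequality uses $Y_i\le y_k$ and $x_k<2X_i$. The second follows from
$$\sigma_k/2\ge\sigma_l\ge(t_l-y_k)x_k=\sigma_k-(t_k-t_l)x_k.$$

Next, $(Y_{i+1}-Y_i)X_i\le(t_{k_{i+1}}-Y_i)F(Y_i)\le\sigma_{k_{i+1}}$. Both $X_i$ and $\sigma_{k_i}$ at least double from one block to the next. Summing over $i=h,\dots,h+j-1$ gives
$$(Y_{h+j}-Y_h)X_h\le j\,2^{1-j}\,\sigma_{k_{h+j}}.\tag{4}$$

A block has at most $|\Theta|$ rungs. Suppose also that $\underline f\le f\le\Lambda\underline f$ with $\underline f>0$. Then $\underline f t^2/4\le S_1(t)\le\Lambda\underline f t^2/4$. For $k$ in block $i$,
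$$\underline f\,t_k/4\le x_k<2X_i\le2\Lambda\underline f\,t_{k_i}.$$
Hence $t_k<8\Lambda t_{k_i}$ and $\sigma_k<64\Lambda^3\sigma_{k_i}$, so the block has at most $7+3\log_2\Lambda$ rungs. In either case, the length of a block has iterated logarithm at most $3+\log^*K$.

Define $T_0=0$ and $T_{g+1}=2^{T_g}$. *Layer* $g$ consists of the rungs with depth in $[T_g,T_{g+1})$. All rungs belong to the first $\ell=4+\log^*K$ layers.

**Step 2 (The premium cap).** Draw one of these $\ell$ layers, $g$, and a residue modulo $10$, uniformly and independently. A rung is *active* if it lies in layer $g$ and its block index has the chosen residue. Put $\eta=2^{-T_g}$. Each block has at most $1/\eta$ active rungs, and an active rung $k$ in block $i$ satisfies $\sigma_{k_i}\le\eta\sigma_k$.

For each active rung, independently draw $\rho_k\in[\eta/8,1]$ with
$$\Pr(\rho_k\ge z)=\frac{\eta}{8z}\qquad\text{for }z\in[\eta/8,1].$$
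For an active rung $k$ in block $i$, set
$$p_k=Y_i+\frac{\rho_k\sigma_k}{4X_i}.$$
By (3), $t_k-p_k\ge\sigma_k/(4X_i)$. The *premium cap* is
$$\bar p(\theta)=\max\{p_k:\ k\text{ active},\ t_k\le\theta\},$$
where the maximum of the empty set is $-\infty$.

Fix $\mu$, and write $D_k=\mu[t_k,1]$ and $a_k=\sigma_kD_k$. Let $A_i$ be the sum of $a_k$ over the active rungs of block $i$, and let $A=\sum_iA_i$. Steps 3 and 4 show that, conditional on the layer and the residue, expected buyer surplus is at least $A/1024$. We may assume $A>0$. All rungs mentioned in these steps are active.

**Step 3 (The seller's choice).** Fix a block $h$ with $A_h>0$. For a rung $l$ in block $h+j$, where $j\in\{0,10,20,\dots\}$, define
$$\pi_l=4X_h(p_l-Y_h)D_l.$$
This is the scaled profit of type $Y_h$ from selling at $p_l$ to values at least $t_l$. If $j=0$, then $\pi_l=\rho_la_l$. In general, (4) and $\eta\le8\rho_l$ give
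$$\pi_l\le(8j\eta+\rho_l)2^{-j}a_l\le w_j\rho_la_l,\qquad w_j=(64j+1)2^{-j}.$$
We have $w_0+w_{10}+w_{20}+\dots<2$. Set
$$M_h=\sum_jw_jA_{h+j},\qquad z_h=\eta M_h/4.$$
Then $\sum_hM_h\le2A$. Also, summing over the rungs in blocks $h$ and above,
$$\sum_l\Pr(\pi_l\ge z_h)\le\frac{\eta M_h}{8z_h}=\frac12.\tag{5}$$

Call a rung $k$ of block $h$ *heavy* if $a_k\ge z_h$. Let $H_h$ be the sum of $a_k$ over these rungs. The other rungs of the block contribute at most $z_h/\eta=M_h/4$ to $A_h$, so $\sum_hH_h\ge A/2$.

For a heavy rung $k$, we have $z_h/a_k\in[\eta/4,1]$, so $\Pr(\pi_k\ge z_h)=a_k/(2M_h)$. Let $E_k$ be the event that $k$ is the only rung in blocks $h$ and above whose scaled profit is at least $z_h$. Within a block these events are disjoint. By independence and (5),
$$\Pr(E_k)\ge\frac{a_k}{4M_h}.\tag{6}$$

On $E_k$, every cost $c\le Y_h$ satisfies
$$(p_k-c)D_k>0,\qquad(p_k-c)D_k>(p_l-c)D_l\quad\text{for all }l>k.\tag{7}$$
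Indeed, these inequalities hold at $c=Y_h$, and $D_l\le D_k$.

Let $p$ be the price posted by such a type. Her profit is at least $(p_k-c)D_k>0$, so there is a lowest rung $\iota$ with $p_\iota\ge p$. She sells exactly to the values $\theta\ge t_\iota$ and earns at most $(p_\iota-c)D_\iota$. By (7), $\iota\le k$.

**Step 4 (Buyer surplus).** Remain on $E_k$, with $c\le Y_h$. Every rung $l\ge k$ of block $h$ satisfies $t_l-p\ge\sigma_l/(4X_h)$. For $l=\iota$, this was noted in Step 2. For $l>\iota$, it follows from $p\le t_\iota$ and (3). Because the $\sigma_l$ at least double at each rung, every value that trades satisfies
$$\theta-p\ge\frac1{8X_h}\sum_{l\ge k\text{ in block }h}\sigma_l\,\mathbf 1\{\theta\ge t_l\}.$$
The costs in $(Y_{h-1},Y_h]$ have probability at least $X_h/2$. On $E_k$, they therefore generate buyer surplus of at least $\frac1{16}\sum_{l\ge k\text{ in block }h}a_l$.

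These cost intervals are disjoint, and no trade gives the buyer a negative payoff. By (6) and the Cauchy–Schwarz inequality, expected buyer surplus is at least
$$\frac1{16}\sum_h\ \sum_{\substack{k\le l\\ \text{heavy in block }h}}\frac{a_ka_l}{4M_h}\ \ge\ \frac1{128}\sum_h\frac{H_h^2}{M_h}\ \ge\ \frac1{128}\cdot\frac{(A/2)^2}{2A}=\frac A{1024}.$$
Each rung is active with probability $1/(10\ell)$. Let $b(\mu)$ be the unconditional expected buyer surplus under the premium cap. By (2),
$$\int S_1\,d\mu\le\delta+20480\,\ell\,b(\mu).\tag{8}$$

**Step 5 (Other objectives).** Let $\Pi(\mu)$ be the seller's expected profit under the myopic cap $\bar p(\theta)=\theta$. Write $c(u)=F^{-1}(u)$. Type $c(u)$ could post $c(\min\{2u,1\})$. Against a value $\theta>0$ with $q=F(\theta)$, this strategy earns at least
$$\int_0^{q/2}\big(c(2u)-c(u)\big)\,du=\frac{S_0(\theta)}2-\int_{q/2}^q\big(\theta-c(u)\big)\,du\ \ge\ \frac{S_0(\theta)}2-S_1(\theta).$$
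Hence $\int S_0\,d\mu\le2\Pi(\mu)+2\int S_1\,d\mu$. Convexity of the positive part gives $S_\alpha\le\alpha S_1+(1-\alpha)S_0$. Together with (8), this yields
$$\int S_\alpha\,d\mu\le2\delta+40960\,\ell\,\big[b(\mu)+(1-\alpha)\Pi(\mu)\big].$$
Use the premium cap and the myopic cap with equal probability. The expected objective is then at least half of the term in brackets, and $81920<2^{17}$. □

### A.3 Proof of Theorem 1(i)

Define
$$\lambda(\mathbf v)=\tfrac12\,\mathbb E_{\mathbf c}\Big[\max_j\big(v_j-\gamma_{\alpha,j}(c_j)\big)_+\Big],\qquad\theta_j=v_j-\lambda(\mathbf v).$$
The maximum is at most $\lambda(\mathbf v)+\sum_j(\theta_j-\gamma_{\alpha,j}(c_j))_+$. Taking expectations over costs,
$$\sum_jS_{\alpha,j}(\theta_j)\ge\lambda(\mathbf v).\tag{9}$$
The support of $\theta_j$ is a closed subset of $[-1,1]$ with at most $n$ points. For each seller, independently draw the cap $\bar p_j$ given by Lemma 1 for this support, with $\delta=W^O_\alpha/(8J)$. Seller $j$ *qualifies* if $p_j\le\bar p_j(\theta_j)$. The algorithm recommends the qualifying seller with the lowest index, if there is one.

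Fix the realized caps. A recommended product has $p_j\le\theta_j\le v_j$, so it is optimal for the buyer to accept every recommendation. A seller's payoff depends on other sellers' strategies only through those with lower indices. We can therefore construct an equilibrium in order. Given the earlier strategies, let
$$\mu_j(\,\cdot\mid s_j)=\Pr\big(\theta_j\in\cdot\ \text{ and no earlier seller qualifies}\ \big|\ s_j\big),$$
and let seller $j$ post her lowest optimal price in $[c_j,1]$. The measure $\mu_j$ depends on neither $c_j$ nor $\bar p_j$. In this equilibrium,
$$W_\alpha=\mathbb E\big[\lambda\,\mathbf 1\{\text{trade}\}\big]+\sum_j\mathbb E\big[W_\alpha(\bar p_j,\mu_j(\cdot\mid s_j))\big].$$

Now average over the caps as well, and put $C=2^{17}(4+\log^*K)$. Lemma 1 and (9) imply
$$\begin{aligned}C\,\mathbb E[W_\alpha]+2J\delta&\ge\mathbb E\big[\lambda\,\mathbf 1\{\text{trade}\}\big]+\sum_j\mathbb E\big[S_{\alpha,j}(\theta_j)\,\mathbf 1\{\text{no seller before }j\text{ qualifies}\}\big]\\&\ge\mathbb E\big[\lambda\,\mathbf 1\{\text{trade}\}\big]+\mathbb E\big[\lambda\,\mathbf 1\{\text{no trade}\}\big]=W^O_\alpha/2.\end{aligned}$$
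Thus $\mathbb E[W_\alpha]\ge W^O_\alpha/(4C)$. Some realization of the caps attains this bound. □

### A.4 Proof of Theorem 1(ii)

**Step 1 (The market).** Let $B=20m$ and $\varepsilon=1/B$. Starting from $Z_1=1$ and $N_1=B^3$, define
$$L_g=B^{N_g},\qquad Z_{g+1}=1+N_gZ_g,\qquad N_{g+1}=B^6(B+1)^{Z_{g+1}}N_g^{L_g}.$$

*Tiers.* Form a rooted tree whose nodes are called *tiers*. The root has rank $m$, and each tier of rank $g+1\ge2$ has $N_g$ children of rank $g$. Number the tiers $1,\dots,Z_m$ in depth-first order, starting at the root. The descendants of a tier $a$ of rank $g$ are then $a+1,\dots,a+Z_g-1$.

Set $c_{Z_m+1}=1$. For a tier $a$ of rank $g$, define
$$c_a=\frac{c_{a+1}}{N_g^{L_g+1}},\qquad V_a=\{c_aN_g^{x}:x=1,\dots,L_g\},\qquad\varphi_a=(B+1)^a.$$
The *band* $V_a$ lies between $c_a$ and $c_{a+1}$.

*Costs.* Let $\xi$ have density $2(1-\xi)$ on $[0,1]$. The cost measure $\Phi$ consists of Lebesgue measure on $[0,1]$ and, for each tier $a$, a mass $\varphi_a$ of types with cost $\xi c_a$. Let $F$ be $\Phi$ normalized. Its density is continuous, positive, and nonincreasing, so Assumption 1 holds. Moreover,
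$$\text{types outside tier }a\text{ with cost at most }\max V_a\text{ have mass at most }2\varepsilon\varphi_a.\tag{10}$$
Indeed, Lebesgue measure and the earlier tiers contribute at most $\sum_{b=0}^{a-1}(B+1)^b<\varepsilon\varphi_a$. Tier $a+j$ contributes at most $2\varphi_a(B+1)^jN_1^{-j}$, and these terms sum to less than $\varepsilon\varphi_a$.

*Values and signals.* For a tier $a$ of rank $g$ and $d\in\{0,\dots,N_g\}$, divide $V_a$ into $B^d$ runs of consecutive values of equal size. Call these the *intervals of depth $d$*. An interval of depth $d<N_g$ has $B$ *subintervals* of depth $d+1$. For an interval $I$, let $\nu_I$ put mass $1/(|I|v)$ on each $v\in I$. Then $\int v\,d\nu_I=1$, and $\nu_I$ is the average of the measures of its subintervals.

A *coarse signal* $s$ consists of a path $a_m,\dots,a_1$ from the root to a leaf, together with an interval $I_g\subseteq V_{a_g}$ for each rank $g$. Define a probability $P$ on coarse signals as follows. The path is uniform. Given the path, independently for each $g$, draw a depth uniformly from $\{0,\dots,N_g-1\}$ and then a uniform interval of that depth. Let $P_a$ be the probability that the path contains $a$, so that $\sum_aP_a=m$. Put
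$$\mu_s=\sum_{g=1}^m\frac{\nu_{I_g}}{\varphi_{a_g}},\qquad\Gamma=\sum_sP(s)\mu_s=\sum_a\frac{P_a}{\varphi_a}\,\nu_{V_a}.$$
Let $G$ be $\Gamma$ normalized. Given $v$, the seller learns $v$ with probability $\varepsilon$. Otherwise she receives the coarse signal $s$ with probability $P(s)\mu_s(v)/\Gamma(v)$. Her posterior after $s$ is proportional to $\mu_s$.

We compute all surpluses with $\Phi$ and $\Gamma$ in place of $F$ and $G$, which multiplies them by a common constant. Below, $\mathbb E$ is the expectation over independent draws of $s\sim P$ and $\xi$.

Offering $c_a$ at each value in $V_a$ bounds $W_1^O$ from below, and (10) bounds $W_0^O$ from above:
$$(1-\varepsilon)m\le W^O_1\le W^O_0\le(1+2\varepsilon)m.\tag{11}$$
In particular, $W^O_1\ge(1-1/m)W^O_0$.

**Step 2 (A bound on rents).** Fix an algorithm and an equilibrium, and let $r(v,p)$ be the purchase probability. Define
$$U(c,\mu)=\sup_p\,(p-c)\int r(v,p)\,d\mu(v),\qquad u(c,v)=\sup_p\,(p-c)\,r(v,p).$$
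Both are nonnegative and finite, and $U$ is nondecreasing and convex in $\mu$.

A seller who learns $v$ earns $u(c,v)$. The buyer can always decline, so $\mathrm{BS}\ge0$ and $\mathrm{SS}\le W^O_0\le2m$. Hence
$$\iint u\,d\Gamma\,d\Phi\le2m/\varepsilon\le B^2.\tag{12}$$

Fix a rank $g\ge2$, and let $\eta_g=B^4/(2N_g)$. Given $(s,\xi)$, write $a=a_g$ and $c=\xi c_a$. For an interval $I\subseteq V_a$, let
$$h(I)=\max\{\eta_g,\,U(c,\nu_I)\}.$$
Define three random variables:
$$\omega_g=\int u(c,\cdot)\,d\nu_{I_g},\qquad\chi_g=\sum_{g'>g}\frac{\varphi_a}{\varphi_{a_{g'}}}\int u(c,\cdot)\,d\nu_{I_{g'}},\qquad\Delta_g=\frac1B\sum_{I'}h(I')-h(I_g),$$
where $I'$ ranges over the subintervals of $I_g$. The variable $\chi_g$ bounds the profit from lower bands, and $\Delta_g$ is the gain from one more level of precision. Convexity gives $\Delta_g\ge0$. We claim that
$$\mathbb E[\omega_g]\le B^2,\qquad\mathbb E[\chi_g]\le B^2/N_g,\qquad\mathbb E[\Delta_g]\le B^2/N_g.\tag{13}$$

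For the first bound, $\Gamma$ equals $(P_a/\varphi_a)\nu_{V_a}$ on $V_a$. By (12),
$$\mathbb E[\omega_g]=\sum_{a\text{ of rank }g}\varphi_a\,\mathbb E\int_{V_a}u(\xi c_a,\cdot)\,d\Gamma\le B^2.$$
For the second, the same calculation gives
$$\mathbb E[\chi_g]=\sum_{a\text{ of rank }g}\ \sum_{b\text{ ancestor of }a}\frac{P_a}{P_b}\,\varphi_a\,\mathbb E\int_{V_b}u(\xi c_a,\cdot)\,d\Gamma,$$
and $P_a/P_b\le1/N_g$.

For the third, condition on $a$ and $\xi$. The expected increments of $h$ telescope across the $N_g$ equally likely depths. The conditional expectation of $\Delta_g$ is therefore
$$\frac1{N_g}\Big[\frac1{|V_a|}\sum_{v\in V_a}h(\{v\})-h(V_a)\Big]\le\frac1{N_g}\int u(c,\cdot)\,d\nu_{V_a},$$
where we used $h(\{v\})\le\eta_g+u(c,v)/v$ and $h(V_a)\ge\eta_g$. Thus $\mathbb E[\Delta_g]\le\mathbb E[\omega_g]/N_g$, which proves (13).

Set
$$R_g=\frac{\Delta_g+\chi_g+2/N_g}{\eta_g}+\frac{2\omega_g}{N_g}\ \ge0.$$
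By (13) and $N_g\ge B^6$,
$$\mathbb E[R_g]\le\frac{4B^2+4}{B^4}+\frac2{B^4}\le\varepsilon.\tag{14}$$

**Step 3 (Trade in one band prevents trade in lower bands).** For each rank $g$, let $e_g(s,\xi)$ be the expectation of
$$\frac1{|I_g|}\sum_{v\in I_g}r(v,p)$$
over the equilibrium price of type $(\xi c_{a_g},s)$. We show that
$$\xi\ge\varepsilon\ \text{ and }\ e_{g'}\ge\varepsilon\text{ for some }g'<g\quad\Longrightarrow\quad e_g\le2\varepsilon+R_g.\tag{15}$$
Write $a=a_g$, $b=a_{g'}$, $c=\xi c_a$, and $N=N_g$.

Type $(\xi c_b,s)$ has an optimal price at which the average purchase probability on $I_{g'}$ is at least $\varepsilon$. This price is at least her cost $\xi c_b$, so it exceeds $c$ by at least $\varepsilon c_b/2$. Type $(c,s)$ can copy it. Since $b-a<Z_g$,
$$\varphi_aU(c,\mu_s)\ \ge\ \frac{\varphi_a}{\varphi_b}\cdot\frac{\varepsilon c_b}2\cdot\frac{\varepsilon}{\max V_b}\ \ge\ \frac{\varepsilon^2}{2(B+1)^{Z_g}N_{g-1}^{L_{g-1}}}=\eta_g.$$
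Also $\varphi_a\mu_s\ge\nu_{I_g}$. Therefore
$$\varphi_aU(c,\mu_s)\ge h(I_g).\tag{16}$$

Let $p$ be any optimal price of type $(c,s)$. By (16), $p>c$. Call $v\in I_g$ *low* if $v\le p/N$ and *high* if $v\ge Np$. Consecutive values have ratio $N$, so at most two values are neither. Consequently, all but at most two subintervals of $I_g$ are entirely low or entirely high. Let $\beta$ be the fraction of subintervals that are entirely high.

A low value satisfies $p-c\ge p/2\ge Nv/2$, so $r(v,p)\le2u(c,v)/(Nv)$. It follows that
$$\frac1{|I_g|}\sum_{v\in I_g}r(v,p)\le\beta+2\varepsilon+\frac{2\omega_g}N.\tag{17}$$

It remains to bound $\beta$. Suppose $\beta>0$, so that $p\le\max V_a=c_{a+1}/N$. Split $\varphi_a(p-c)\int r(\cdot,p)\,d\mu_s$ into three parts.

- The bands of the ancestors of $a$ contribute at most $\chi_g$.
- The bands of its descendants lie above $c_{a+1}$. They contribute at most $(p/c_{a+1})\sum_{j\ge1}(B+1)^{-j}\le1/N$.
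- The band $V_a$ contributes the average of $(p-c)\int r(\cdot,p)\,d\nu_{I'}$ over the subintervals $I'$. Each term is at most $h(I')$. If $I'$ is entirely high, the term is at most $1/N\le h(I')-\eta_g+1/N$.

Combining these bounds with (16) gives
$$h(I_g)\le\frac1B\sum_{I'}h(I')-\beta\eta_g+\chi_g+\frac2N.$$
Thus $\beta\le(\Delta_g+\chi_g+2/N)/\eta_g$, which also holds when $\beta=0$. Substituting in (17) and averaging over the equilibrium price proves (15).

**Step 4 (Total surplus).** Suppose $\xi\ge\varepsilon$, and consider the smallest rank with $e_g\ge\varepsilon$, if there is one. That rank has $e_g\le1$, smaller ranks have $e_g<\varepsilon$, and (15) applies to all larger ranks. Hence
$$\sum_ge_g\le1+2\varepsilon m+\sum_{g\ge2}R_g.$$
The event $\xi<\varepsilon$ has probability at most $2\varepsilon$, and $\sum_ge_g\le m$ always. By (14),
$$\mathbb E\Big[\sum_ge_g\Big]\le1+5\varepsilon m.$$

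Given $s$, the gross value of trades between tier $a_g$ and the interval $I_g$ is the expectation of $e_g$ over $\xi$. By (10), all other types create at most $2\varepsilon$ of surplus on that interval. Coarse signals therefore contribute at most $1+7\varepsilon m$ to total surplus. The event in which the seller learns $v$ contributes at most $\varepsilon W^O_0\le2\varepsilon m$. Using (11) and $\varepsilon m=1/20$,
$$\mathrm{TS}\le1+9\varepsilon m=1.45<2(1-\varepsilon)\le\frac2m\,W^O_1.$$

**Step 5 (Size of the market).** We have $n\le Z_mL_m\le N_{m+1}$. The density of $\Phi$ lies between $1$ and $5(B+1)^{Z_m}/c_1$, and $1/c_1\le N_{m+1}^{2Z_m}$. Hence
$$\Lambda\le N_{m+1}^{2Z_m+1}\le N_{m+2}.$$
Because $B+1\le N_g$ and $Z_g\le N_g$,
$$N_{g+1}\le N_g^{\,2N_g^{N_g}}\le2^{2^{2^{N_g}}}.$$
Therefore $\log^*N_{m+2}\le3(m+1)+\log^*(8000m^3)\le4m+6\le10m$. □

### A.5 Derivation for Example 1

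Condition on a signal. Let $Y=v/(1+\alpha)$ and $D(p)=\Pr(Y\ge p\mid s)$. The seller's price $p(c)$ is nondecreasing, and her profit is $U(c)=\int_c^1D(p(x))\,dx$. Let $\Pi=\int_0^1U(c)\,dc$, and let $\psi(p)$ be the measure of costs with $p(c)\le p$.

Since $\gamma_\alpha(c)=(1+\alpha)c$, equation (1) gives
$$\frac{W_\alpha}{1+\alpha}=\Pi+\int_0^1\psi(p)D(p)\,dp,\qquad\frac{W^O_\alpha}{1+\alpha}=\int_0^1pD(p)\,dp.$$
Type $\psi(p)$ could post $p$, so
$$\int_0^1\big(p-\psi(p)\big)D(p)\,dp\le\int_0^1U(\psi(p))\,dp=\int_0^1p(c)D(p(c))\,dc=\int_0^1\big(U(c)-cU'(c)\big)\,dc=2\Pi.$$
Hence $W^O_\alpha\le2W_\alpha$ for each signal, and therefore in expectation. □

### A.6 Proof of Corollary 1

Let $y(v)=\gamma_1^{-1}(v)$, and use the cap $\bar p(v)=(v+y(v))/2$. A seller who knows $v$ and has cost below $\bar p(v)$ posts $\bar p(v)$. From the types $c\le y(v)$ alone, the buyer and the seller each receive at least
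$$\tfrac12\big(v-y(v)\big)F(y(v))=\tfrac12S_1(v).$$
Other trades give both parties nonnegative payoffs. Each party therefore obtains at least $W^O_1/2$, and the claim follows from Theorem 1(ii). □
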